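# The polynomial price of irrelevant specialists for statistical query learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction with a pool of $N$ specialists, which are experts that may abstain. Multiplicative weight algorithms compete with any mixture of specialists at a cost logarithmic in $N$, provided that each round is weighted by the mass of the mixture that is awake. We show that, for statistical query learners, removing these weights makes the cost polynomial in $N$. This holds even when a ranked list of only $k$ specialists is always correct. Precisely, for all constants $c$ and $d$ there is an $\varepsilon>0$ such that, for infinitely many $k$ and $N$, no learner making $N^d$ queries of tolerance $k^{-c}N^{-\varepsilon}$ predicts noticeably better than chance. We also show that tolerance $(k\log N)^{-c}$ requires more than $N^A$ queries, where $A=k^{1/(\log\log k)^7}$. Both bounds apply to noise-free, distribution-free statistical query learning of short decision lists and sparse halfspaces. They need no complexity assumption and allow arbitrary hypotheses.

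## 1 Introduction

We study algorithms that combine the predictions of *specialists*, experts that are awake on some instances and asleep on others. Freund, Schapire, Singer and Warmuth [9] proposed comparing such an algorithm with the best fixed mixture $\mathbf u$ of the specialists, renormalized on each round to the awake set $E_t$. Their bounds are logarithmic in the number $N$ of specialists, which makes very large pools usable.

These bounds weight round $t$ by the awake mass $u(E_t)$. When this mass always equals $U$, the weights can be divided out at the price of a factor $1/U$. For a general mixture the awake mass can vary exponentially from round to round. This happens already for a *list* of $k$ specialists, in which the first awake member decides.

Suppose that some such list is always correct. The halving algorithm [16] then makes $O(k\log N)$ mistakes, but takes time $N^{O(k)}$. Simple efficient algorithms make a number of mistakes polynomial in $N$. Whether an efficient algorithm can be *attribute-efficient*, needing only $\mathrm{poly}(k,\log N)$ mistakes or examples, is a question of Blum [2] and Valiant [20]. Feldman [6] posed its statistical query version for sparse halfspaces, a class that includes lists.

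In this paper we show that statistical query learners cannot meet even the much weaker goal of $\mathrm{poly}(k)\cdot N^{o(1)}$. With polynomially many queries, their inverse tolerance must contain a positive power of $N$, whatever power of $k$ is allowed. We also show that attribute efficiency stays out of reach with far more than polynomially many queries.

The statistical query model [13] includes implementations of margin-based and multiplicative weight methods [7]. It does not include every algorithm, and we prove nothing about learners outside it. The power of $N$ that we obtain is small and depends on the other exponents.

The closest earlier work concerns threshold representations. Klivans and Servedio [15] learn decision lists with $2^{\tilde O(k^{1/3})}\log N$ examples in time $N^{\tilde O(k^{1/3})}$. Beigel [1] and Servedio, Tan and Thaler [19] prove limits for this approach. These limits do not cover a learner that builds its features from the distribution of the instances. Gollakota, Karmalkar and Klivans [10] answer Feldman's question for correlational queries in the agnostic setting, whereas we allow all queries and have no noise. Servedio [18] gives a cryptographic lower bound for a specially constructed class. Competing with the best ranking of specialists was introduced by Kleinberg, Niculescu-Mizil and Sharma [14]. The hardness results of [12, 5] for that problem require the best ranking to have large loss.

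In the first part of the paper we construct the hard distributions. We begin with a list of rules that recovers a label from an array of bits with extremely small error, although the bits read by any few rules say nothing about the label. This is a form of the approximate resilience of Dachman-Soled et al. [4]. We then mask the bits so that each rule can unmask what it reads with a short key. The masks combine replicated secret sharing [11], polynomial key distribution [3] and the designs of Nisan and Wigderson [17]. As in [8], the lower bound follows from a concentration inequality over the secret. In the second part we choose the parameters to obtain our two bounds.

## 2 The framework

An *instance* is a vector $x\in\{-1,0,1\}^N$. Specialist $i$ is asleep if $x_i=0$, and otherwise predicts $x_i$. Outcomes $y$ lie in $\{-1,1\}$. A distribution on pairs $(x,y)$ is *$k$-realizable* if there is a list of at most $k$ specialists that always has an awake member, and whose first awake member always predicts $y$.

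Give the $j$th member of such a list weight proportional to $\theta^j$, where $0<\theta<1$. The first awake member then carries at least a fraction $1-\theta$ of the awake mass. Thus, under absolute or square loss, both comparison losses of [9], the average loss and the loss of the average prediction, tend to zero with $\theta$.

A *statistical query* is a function $\phi(x,y)$ with values in $[-1,1]$. An answer of *tolerance* $\tau$ is any number within $\tau$ of $\mathbf E\,\phi$. Such an answer can be obtained from about $\tau^{-2}$ examples. A learner makes adaptive, possibly randomized queries and outputs any function $H(x)\in\{-1,1\}$. Its computation is unrestricted.

We say that the learner *fails* if there are a $k$-realizable distribution and legal answers under which, with probability at least $1-1/N$,
$$\Pr[H(x)\neq y]\ \ge\ \tfrac12-\tau .$$
Logarithms are to base 2. Our main result is the following.

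**Theorem 1** *For every integer $c\ge1$ there is an $h_0$ such that the following holds for all integers $h\ge h_0$ and $\ell\ge1$. Let $r$ be a prime between $h^2$ and $2h^2$, and put*
$$\Gamma=2^{\lfloor 2^h/r^4\rfloor},\qquad k=\Gamma^{4r^3\ell},\qquad A=\Gamma^{1/3}.$$
*There is an $N\ge k$ with $\log N\le \ell\,\Gamma^{r^2}$ such that every learner making at most $N^A$ statistical queries of tolerance $k^{-c}$ fails.*

## 3 Design and analysis of hard distributions

In this section we prove Theorem 1. We start with a construction of constant size, then reduce its error, and finally turn it into a pool of specialists.

Throughout, $C=20c$ and $\lambda=C+1$. Constants in $O(\cdot)$ depend only on $c$, and $o(1)$ refers to $h\to\infty$, uniformly in $\ell$. A *rule* reads some entries of an array of bits, *fires* if they satisfy a given condition, and has a fixed output in $\{-1,1\}$. A list of rules returns the output of the first rule that fires. For a set $S$ of entries, $\chi_S$ denotes their parity, written as a sign.

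### 3.1 A single block

A *block* $Z$ consists of an odd number $B$ of rows $z_1,\dots,z_B\in\{0,1\}^\lambda$. Let $\chi(z)$ be the parity of a whole row. Let $\sigma(z)$ be $1$ if the row is zero and $-1$ otherwise. Define
$$f(Z)=\prod_{b=1}^B\sigma(z_b),\qquad g(Z)=f(Z)\cdot\mathrm{Maj}\big(\sigma(z_1)\chi(z_1),\dots,\sigma(z_B)\chi(z_B)\big).$$
We call the block *bad* if $f(Z)\ne g(Z)$.

**Lemma 2**

*(a) The function $f$ is computed by a list of $(B+1)\lambda^B$ rules, each of which reads one entry of each row.*

*(b) Every $S$ with nonzero Fourier coefficient $\hat g(S)$ contains a whole row.*

*(c) A uniformly random block is bad with probability at most $\exp(-2B/4^\lambda)$.*

**Proof:** For $t=B,B-1,\dots,0$, and for each choice of one entry per row, take the rule "if the chosen entries sum to $t$, output $(-1)^t$." The first rule to fire has $t$ equal to the number of nonzero rows. This proves (a).

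Majority has no constant Fourier term, and $\sigma^2=1$. Hence
$$g(Z)=\sum_{T\neq\emptyset}\widehat{\mathrm{Maj}}(T)\prod_{b\in T}\chi(z_b)\prod_{b\notin T}\sigma(z_b),$$
which gives (b).

The signs $\sigma(z_b)\chi(z_b)$ are independent with mean $2^{1-\lambda}$, so Hoeffding's inequality gives (c). ■

We fix $B$, depending only on $c$, so that a block is bad with probability $\beta\le(8\lambda^2)^{-\lambda}$.

### 3.2 Reducing the error

A *card* is an array of blocks $Z_{i,j}$. The index $i\in\{1,\dots,2\ell\}$ is the block's *slice*, and $j\in\{1,\dots,\lambda\}$ is its *group*. The label of the card is
$$G=\Big(\prod_{i\le \ell}\ \prod_{j\le\lambda}g(Z_{i,j})\Big)\cdot\Phi\big((g(Z_{i,j}))_{i>\ell,\ j\le\lambda}\big).$$
Here $\Phi$ is any fixed function with values in $\{-1,1\}$. It plays no role in the proof, and we allow it only to show that the label need not be a parity of block labels. By Lemma 2(b),

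$$\text{if }\hat G(S)\ne0\text{, then }S\text{ contains a whole row of every block in the first }\ell\text{ slices.}\tag{1}$$

In particular, on a uniformly random card $G$ is balanced and independent of the entries of any one group.

Take a complete $(\lambda+1)$-ary tree of height $h$. Choose $y$ uniformly. At each leaf place an independent card, uniform subject to $G=y$. We denote the whole array by $\mathbf Z$.

Group $j$ is *flagged* at a leaf if more than $\ell/\lambda$ of its $2\ell$ blocks on that card are bad. It is flagged at an interior node if it is flagged at two or more children. Thus the flag of group $j$ at a node depends only on the group-$j$ blocks below that node.

**Lemma 3** *There is a list of $2^{O(\ell+h)}$ rules that outputs $y$ whenever no group is flagged at the root. Some group is flagged at the root with probability at most $\eta=2^{-\ell2^h}$.*

**Proof:** We build a list for every node, and show by induction that it outputs $y$ whenever no group is flagged at that node.

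At a leaf, a rule consists of a set $I$ of at most $\ell$ blocks, together with one rule from Lemma 2(a) for every block of the card. It fires if all blocks in $I$ are bad and all the block rules fire. We order the rules by decreasing $|I|$, and for each $I$ lexicographically by their block rules.

If no group is flagged, then at most $\ell$ blocks are bad. In the first rule to fire, $I$ is therefore the set of bad blocks, and the block rules give all the values $f(Z_{i,j})$. These data determine every $g(Z_{i,j})$, and so determine $G$. We let each rule output the value of $G$ implied by its data. There are $2^{O(\ell)}$ rules.

At an interior node, we go through the children in the order $s=\lambda+1,\dots,1$. For each $s$ we go through the rules $\rho$ of child $s$ in their order. For each $\rho$ and each sequence of groups $j_1,\dots,j_{s-1}$, we append the rule

> if group $j_t$ is flagged at child $t$ for all $t<s$, and $\rho$ fires, give the output of $\rho$.

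Suppose that no group is flagged at the node. There are $\lambda$ groups and $\lambda+1$ children, so some child has no flagged group. Let $s$ be the first such child. No rule built from a later child can fire. Every earlier child has a flagged group, so a suitable sequence $j_1,\dots,j_{s-1}$ exists. The list therefore agrees with the list of child $s$, which outputs $y$. Each level multiplies the number of rules by at most $(\lambda+1)\lambda^\lambda$.

Finally, fix $y$ and let $p_t$ be the probability that a given group is flagged at a node of height $t$. The entries of one group of a card are uniform, so
$$p_0\le4^\ell\beta^{\ell/\lambda}\le(2\lambda^2)^{-\ell}.$$
Independence of the children gives $p_{t+1}\le\lambda^2p_t^2$. Hence $\lambda^2p_h\le(\lambda^2p_0)^{2^h}\le\eta$, and a union bound over the groups finishes the proof. ■

We next record what these rules read. An entry of $\mathbf Z$ is specified by its slice $i$ and its *position* $e$, which consists of a card, a group, a row and a column. We use two kinds of sets of positions, called *patterns*.

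1. Choose a leaf and take one position from each row of each group of its card. For each earlier sibling of each node on the path to this leaf, choose a group, and take all positions of that group on all cards at or below the sibling.
2. Take all positions of one group on one card.

There are $2^{O(h)}$ patterns, regardless of $\ell$. The entries read by any rule of Lemma 3 are covered by at most $3\ell$ pairs (slice, pattern). We need one pattern of the first kind in each slice, and one of the second kind for each block in $I$. Fix such a *cover* for every rule.

**Lemma 4** *A set of positions on one card that contains a whole row from every group cannot be covered by $C$ patterns.*

**Proof:** On this card, each pattern either lies within one group or has at most one position in each row. Since $\lambda>C$, some group is missed by all patterns of the former type. The remaining patterns cover at most $C<\lambda$ positions of any row of that group. ■

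### 3.3 Polynomial masks

Put
$$q=r^2,\qquad m=Cr,\qquad K=\Gamma^q,\qquad Q=\Gamma^{q-m}.$$
Then $k=K^{4r\ell}$. For large $h$ we have $q>m$, and both $m$ and $Q$ are even. Any quantity of size $2^{\mathrm{poly}(h)}$ is $\Gamma^{o(1)}$.

Let $\mathbb F$ be the field with $K$ elements, and let $\mathrm{Tr}:\mathbb F\to\{0,1\}$ be its trace. For an $m$-element set $V\subseteq\{1,\dots,q\}$, let $\mathcal P_V$ be the space of polynomials over $\mathbb F$ in $q$ variables that do not involve the variables in $V$ and have degree less than $2\Gamma$ in each of the others.

The next lemma says that a sum of random polynomials, one from every $\mathcal P_V$, is very unlikely to correlate with a given function.

**Lemma 5** *For each $i\le\ell$ and each $m$-element set $V$, choose $P_{i,V}\in\mathcal P_V$ independently and uniformly. Fix a function $\psi:(\mathbb F^q)^\ell\to[-1,1]$ and let*
$$\Delta=\mathbf E_{a_1,\dots,a_\ell}\Big[\psi(a_1,\dots,a_\ell)\,(-1)^{\mathrm{Tr}\sum_{i,V}P_{i,V}(a_i)}\Big],$$
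*where the $a_i$ are independent and uniform in $\mathbb F^q$. With $\delta=2^q(2^q\Gamma/K)^{m/2}$,*
$$\Pr\big[\,|\Delta|>(8\sqrt\delta)^\ell\,\big]\le2^{-Q\ell}.$$

**Proof:** Call points $b_1,\dots,b_Q\in\mathbb F^q$ *balanced* if $\sum_jP(b_j)=0$ for every $V$ and every $P\in\mathcal P_V$. Let $p$ be the probability that independent uniform points are balanced. Expand $\Delta^Q$ and average over the polynomials first. A nonzero linear functional of a uniform polynomial is uniform in $\mathbb F$, so a term vanishes unless its $Q$ points are balanced for every $i$. Therefore
$$\mathbf E\,\Delta^Q\le p^\ell.\tag{2}$$

We now bound $p$. Consider the polynomials that avoid the variables in $V$ and have degree less than $\Gamma$ in each of the others. They form a space of dimension $Q$. So for each $j$ and $V$ there is a nonzero such polynomial $R^-_{j,V}$ vanishing at $b_1,\dots,b_{j-1}$. We choose it as a function of those points alone. Similarly, we choose $R^+_{j,V}$ vanishing at $b_{j+1},\dots,b_Q$, as a function of those points alone.

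Substitute the coordinates of $b_j$ into these polynomials one at a time, in the order $1,\dots,q$. Let $I_j^-$ be the set of steps at which some $R^-_{j,V}$ changes from a nonzero polynomial to the zero polynomial. Define $I_j^+$ in the same way.

At any step, a polynomial that is still nonzero is made zero by fewer than $\Gamma$ values of the next coordinate. There are at most $2^q$ sets $V$. Given $b_1,\dots,b_{j-1}$ and the earlier coordinates of $b_j$, a step therefore belongs to $I_j^-$ with probability at most $2^q\Gamma/K$. A union bound over sets of $m/2$ steps gives
$$\Pr\big[\,|I_j^-|\ge m/2\ \big|\ b_1,\dots,b_{j-1}\big]\le\delta.\tag{3}$$
The same bound holds for $I_j^+$, given $b_{j+1},\dots,b_Q$.

Suppose that $|I_j^-|<m/2$ and $|I_j^+|<m/2$ for some $j$. Choose an $m$-element set $V\supseteq I_j^-\cup I_j^+$. Neither $R^-_{j,V}$ nor $R^+_{j,V}$ changes at a step in $V$, and neither becomes zero at a step outside $V$. Hence both are nonzero at $b_j$. Their product lies in $\mathcal P_V$ and vanishes at all the other points, so the points are not balanced.

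Thus, for balanced points, there are a sign $*\in\{-,+\}$ and $Q/2$ indices $j$ with $|I_j^*|\ge m/2$. Applying Equation (3) in increasing order of $j$, or its counterpart in decreasing order, gives
$$p\le2\cdot2^Q\delta^{Q/2}.$$
By Equation (2) and Markov's inequality, the probability in the lemma is at most $(2\cdot4^{-Q})^\ell\le2^{-Q\ell}$. ■

We now associate with each pattern $\pi$ a set $Y_\pi$ of $r$ variables. Identify $\{1,\dots,q\}$ with the plane over the integers modulo $r$. Let the sets $Y_\pi$ be the graphs of distinct polynomials of degree less than $h$. There are $r^h\ge h^{2h}$ such polynomials, which is enough for large $h$.

Two of these graphs share fewer than $h$ points. For large $h$, the union of any $C+1$ of them therefore has size at least $(C+1)r-\binom{C+1}{2}h>m$. Thus

$$\text{every }m\text{-element set contains }Y_\pi\text{ for at most }C\text{ patterns }\pi.\tag{4}$$

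For a position $e$, let $\mathcal V_e$ be the family of $m$-element sets that contain no $Y_\pi$ with $e\in\pi$. The *secret* $w$ consists of independent uniform polynomials $P_{i,e,V}\in\mathcal P_V$, one for each entry $(i,e)$ and each $V\in\mathcal V_e$.

To generate an example, draw $y$ and $\mathbf Z$ as in Section 3.2, and independently draw uniform points $\mathbf a=(a_1,\dots,a_{2\ell})$ in $\mathbb F^q$. Define the masks and the masked entries by
$$M_{i,e}(\mathbf a)=\mathrm{Tr}\sum_{V\in\mathcal V_e}P_{i,e,V}(a_i),\qquad X_{i,e}=\mathbf Z_{i,e}\oplus M_{i,e}(\mathbf a).$$
Let $D_w$ be the resulting distribution of $(\mathbf a,X,y)$, and let $D_0$ be the uniform distribution on such triples.

**Lemma 6** *For sufficiently large $h$, every fixed function $\phi(\mathbf a,X,y)$ with values in $[-1,1]$ satisfies*
$$\Pr_w\Big[\,|\mathbf E_{D_w}\phi-\mathbf E_{D_0}\phi|>\tfrac12k^{-c}\Big]\le2^{-Q\ell/2}.$$

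**Proof:** Number the cards, and write $X_v$ and $M_v$ for the parts of $X$ and $M$ on card $v$. The density of $D_w$ relative to $D_0$ is $\prod_v d_v$, where
$$d_v=1+y\,G(X_v\oplus M_v(\mathbf a)).$$
Telescoping this product and expanding $G$, we get
$$\mathbf E_{D_w}\phi-\mathbf E_{D_0}\phi=\sum_v\sum_S\hat G(S)\ \mathbf E_{\mathbf a}\big[\psi_{v,S}(\mathbf a)\,\chi_S(M_v(\mathbf a))\big],\tag{5}$$
where
$$\psi_{v,S}(\mathbf a)=\mathbf E_{X,y}\Big[\phi(\mathbf a,X,y)\,y\,\chi_S(X_v)\prod_{v'<v}d_{v'}\Big].$$
The last product is nonnegative and has mean one, so $|\psi_{v,S}|\le1$. Also, $\psi_{v,S}$ does not depend on the secret polynomials of card $v$.

Fix a term with $\hat G(S)\ne0$. Let $i\le\ell$, and let $V$ be any $m$-element set. By (4), at most $C$ patterns have $Y_\pi\subseteq V$. By (1) and Lemma 4, some entry $(i,e)\in S$ has a position that belongs to none of these patterns. Then $V\in\mathcal V_e$, so $P_{i,e,V}$ occurs in $\chi_S(M_v)$.

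Select one such polynomial for every pair $(i,V)$, and condition on all the unselected polynomials. Absorb the signs that they contribute into $\psi_{v,S}$, and average over $a_{\ell+1},\dots,a_{2\ell}$. The expectation in Equation (5) now has the form of Lemma 5. Its absolute value thus exceeds $(8\sqrt\delta)^\ell$ with probability at most $2^{-Q\ell}$.

Equation (5) has $J=2^{O(\ell+h)}=K^{o(\ell)}$ terms, and $|\hat G(S)|\le1$. Since $2^q\Gamma\le\Gamma^2=K^{2/q}$, we have
$$J(8\sqrt\delta)^\ell\le K^{-(1-o(1))m\ell/4}\le\tfrac12K^{-m\ell/5}=\tfrac12k^{-c}.$$
The total exceptional probability is at most $J2^{-Q\ell}\le2^{-Q\ell/2}$. ■

### 3.4 The specialists

Fixing one variable on which the polynomials of $\mathcal P_V$ may depend divides their number of coefficients by $2\Gamma$. A specialist that sleeps unless certain coordinates of $\mathbf a$ take prescribed values can therefore unmask entries using only a small part of the secret.

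Formally, a specialist is specified by:

1. a rule $\rho$ from Lemma 3;
2. values for the coordinates of $a_i$ in $Y_\pi$, for all pairs $(i,\pi)$ in the cover of $\rho$;
3. for each entry $(i,e)$ read by $\rho$ and each $V\in\mathcal V_e$, a guess of the polynomial that results from substituting these values into $P_{i,e,V}$.

On input $(\mathbf a,X)$, the specialist sleeps unless $\mathbf a$ has the prescribed values. Otherwise it uses its guesses to unmask the entries read by $\rho$. It is awake if $\rho$ fires on the result, and then predicts the output of $\rho$.

The pool contains all such specialists, so it does not depend on $w$. The instance $x$ is a fixed function of $(\mathbf a,X)$.

**Proof of Theorem 1:** We first bound the size of the pool. Items 1 and 2 can be chosen in at most $2^{O(\ell+h)}K^{3r\ell}\le k$ ways.

Suppose that $\rho$ reads $(i,e)$ and that $V\in\mathcal V_e$. The cover of $\rho$ contains a pair $(i,\pi)$ with $e\in\pi$, and $Y_\pi\not\subseteq V$ by the definition of $\mathcal V_e$. So item 2 fixes at least one variable outside $V$. The corresponding guess has at most $(2\Gamma)^{q-m-1}$ coefficients.

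The array has $\ell2^{O(h)}$ entries. The logarithm of the number of specialists is therefore at most
$$\log k+\ell\,2^{O(h)}\,2^q\,(2\Gamma)^{q-m-1}\log K\ \le\ \ell Q\,\Gamma^{-1+o(1)}.$$
Adding specialists that never wake, we may take
$$\log N=\lfloor\ell Q/\sqrt\Gamma\rfloor .$$
Then $N\ge k$ and $\log N\le\ell\,\Gamma^{r^2}$.

Next, let $D'_w$ be $D_w$ conditioned on the event that no group is flagged at the root. For each choice of items 1 and 2, take the specialist whose guesses are correct for $w$. Order these specialists by their rules. There are at most $k$ of them.

For every rule $\rho$, exactly one of its specialists matches $\mathbf a$, and that specialist is awake exactly when $\rho$ fires on $\mathbf Z$. By Lemma 3, the distribution of $(x,y)$ under $D'_w$ is $k$-realizable.

Since $\log K\le2^h/r^2$, the conditioning changes the expectation of a query by at most
$$2\eta\le2K^{-r^2\ell}\le\tfrac12k^{-c}.$$
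By Lemma 6, for each fixed query $\phi$, the number $\mathbf E_{D_0}\phi$ is thus a legal answer for $D'_w$, except with probability
$$2^{-Q\ell/2}\le N^{-\sqrt\Gamma/2}\le N^{-2A}$$
over $w$.

Let the oracle give this answer whenever it is legal. Fix the learner's random bits and consider its run when all answers are expectations under $D_0$. This run consists of at most $N^A$ queries and a hypothesis $H$, none of which depends on $w$. Add the query $yH(x)$, whose expectation under $D_0$ is zero.

With probability at least $1-(N^A+1)N^{-2A}\ge1-1/N$, all these answers are legal for $D'_w$. The learner then outputs $H$, and
$$\Pr_{D'_w}[H(x)\ne y]\ge\tfrac12(1-k^{-c}).$$
Averaging over the learner's random bits, we get a single $w$ on which it fails. ■

## 4 Applications

Theorem 1 has two free parameters. The height $h$ controls the exponent in the number of queries. For fixed $h$, increasing $\ell$ makes $k$ and $N$ grow while keeping them polynomially related.

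### 4.1 Dependence on the number of specialists

**Theorem 7** *For all positive integers $c$ and $d$ there is an $\varepsilon>0$ with the following property. For infinitely many pairs $(k,N)$, every learner making at most $N^d$ statistical queries of tolerance $k^{-c}N^{-\varepsilon}$ fails.*

**Proof:** Apply Theorem 1 with $c+1$ in place of $c$. Fix $h$ so large that $A\ge d$, put $\varepsilon=\Gamma^{-r^2}$, and let $\ell$ range over the positive integers. Then $N^\varepsilon\le2^\ell\le k$. Answers of tolerance $k^{-c-1}$ are therefore also legal at tolerance $k^{-c}N^{-\varepsilon}$. ■

In particular, no learner with polynomially many queries succeeds for all $k$ and $N$ with inverse tolerance $\mathrm{poly}(k)\cdot N^{o(1)}$.

The theorem depends on limiting both resources. Constant tolerance suffices for constant accuracy if the learner may test each of the $N^{O(k)}$ lists. Polynomially many queries suffice at tolerance $1/\mathrm{poly}(N)$ [13].

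### 4.2 The cost of attribute efficiency

**Theorem 8** *For every positive integer $c$ there are infinitely many pairs $(k,N)$, with $k$ unbounded, for which every learner making at most*
$$N^{\,k^{1/(\log\log k)^7}}$$
*statistical queries of tolerance $(k\log N)^{-c}$ fails.*

**Proof:** Apply Theorem 1 with $2c$ in place of $c$. Take $\ell=1$ and let $h$ grow. Since $\log N\le\Gamma^{r^2}\le k$, we have $(k\log N)^{-c}\ge k^{-2c}$. Moreover,
$$A=k^{1/(12r^3)}\ge k^{1/(96h^6)}\qquad\text{and}\qquad\log\log k=h-O(\log h).$$
Hence $A\ge k^{1/(\log\log k)^7}$ for large $h$. ■

### 4.3 Mixtures, decision lists and halfspaces

As noted in Section 2, on our distributions there are mixtures of $k$ specialists whose unweighted comparison losses are arbitrarily close to zero. Theorems 7 and 8 therefore apply even to a learner that is only asked for error at most $\alpha L^*+1/4$, where $L^*$ is the infimum of these losses and $\alpha$ is any finite factor.

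Each specialist in our pool makes the same prediction whenever it is awake. An instance is thus equivalent to the Boolean vector $\xi\in\{0,1\}^N$ that records who is awake, and the target is a decision list of length at most $k$ over $\xi$. If its $j$th variable is $\xi_{i_j}$ and its $j$th output is $b_j$, then on the support of the distribution
$$y=\mathrm{sign}\Big(\sum_j2^{-j}b_j\,\xi_{i_j}\Big).$$
Both theorems consequently hold for decision lists of length $k$ and for $k$-sparse halfspaces over the Boolean cube. In particular, they answer Feldman's question [6] in the negative.

Two questions remain. The first is whether $\varepsilon$ in Theorem 7 can be chosen independently of $d$. The second is whether the same polynomial dependence on $N$ holds for all efficient learners under a standard complexity assumption.
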